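# Limits of Successive Overrelaxation with Variable Positive Factors for Red–Black Systems with Complex Eigenvalues

Claude

*Autonomous unpublished manuscript*

We study successive overrelaxation for real linear systems in red–black ordering, when each sweep may use a different positive relaxation factor. We prove that this freedom does not enlarge the convergence domain: the Jacobi spectrum must still lie in the strip $|\operatorname{Re}\mu|<1$. If the best constant factor is determined by one eigenvalue lying in an explicit part of the underrelaxation region, no sequence of positive factors improves the asymptotic rate of convergence. For any centered rectangle in the strip with sides parallel to the axes, the worst-case rate improves by a factor of at most 11.

## 1. Introduction

Centered five-point approximations of convection–diffusion problems, such as the vorticity equation, give nonsymmetric systems whose Jacobi matrix may have complex eigenvalues. With a red–black numbering of the grid, this real matrix is

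$$B=\begin{pmatrix}0&B_1\\ B_2&0\end{pmatrix}.\tag{1}$$

One sweep of successive overrelaxation (SOR), with matrix $\mathscr L_\omega$, transforms the error $u=(u_1,u_2)$ into

$$u_1'=(1-\omega)u_1+\omega B_1u_2,\qquad u_2'=(1-\omega)u_2+\omega B_2u_1'.$$

The eigenvalues $\lambda$ of $\mathscr L_\omega$ and $\mu=\mu_1+i\mu_2$ of $B$ are connected by Young's relation

$$(\lambda+\omega-1)^2=\omega^2\mu^2\lambda.\tag{2}$$

For a constant real factor the theory is complete. A convergent factor exists exactly when the spectrum of $B$ lies in the strip $\mathscr D=\{|\mu_1|<1\}$ [6, 8]. The best factor is given by the algorithms of Young and Eidson [9] and of Rigal [6]. Rigal also gives it in closed form for a single eigenvalue. He shows that it is at most 1 exactly when $\mu$ is on or outside a Bernoulli lemniscate, that is, when

$$(\mu_1^2+\mu_2^2)^2\ge\mu_1^2-\mu_2^2.\tag{3}$$

Changing $\omega$ between sweeps costs no additional work or storage, so one may ask how much it improves these results. For spectra filling a real interval, the asymptotic rate does not improve [3, 8, 10]. For complex spectra there is much more room. Semi-iterative methods accelerate SOR [2], and Hadjidimos and Stylianopoulos [5] show, for a large class of spectral sets, that they are strictly faster unless the set is bounded by an ellipse. Simple extrapolation of the Gauss–Seidel method already converges for spectra in the region $\operatorname{Re}\mu^2<1$, which is larger than $\mathscr D$.

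The lower bounds known to us for complex spectra come from polynomial approximation. They apply to these faster methods too, and therefore cannot settle the question. We prove three bounds specific to SOR, for matrices (1) and arbitrary positive factors $\omega_1,\omega_2,\dots$, which may exceed 2.

— The convergence domain remains $\mathscr D$ (Theorem 1).

— Rigal's constant factor is optimal among all positive sequences for every eigenvalue of $\mathscr D$ off the axes that satisfies (3) and either $|\mu_1|\ge1/\sqrt2$ or $|\mu_2|\le|\mu_1|$ (Theorem 2).

— On every rectangle $[-\mu_1,\mu_1]\times[-\mu_2,\mu_2]$ in $\mathscr D$, the gain in worst-case rate is at most a factor 11 (Theorem 3). The gain from extrapolation is unbounded.

The main difficulty is that the matrices $\mathscr L_\omega$ do not commute. We construct a function of the error that no sweep can reduce by more than a prescribed factor. Bounding matrix products from below by concave functions on an invariant cone is the idea of antinorms, for which see Guglielmi and Protasov [4]. The contribution here is an explicit cone and a function that gives the exact bound for the whole family $\omega>0$.

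We write $\operatorname{spr}$ for the spectral radius and $u^{(n)}=\mathscr L_{\omega_n}\cdots\mathscr L_{\omega_1}u^{(0)}$. The spectrum of $B$ is symmetric about both axes, so we take $\mu_1,\mu_2\ge0$.

## 2. Convergence for the Single-Eigenvalue Problem

**Theorem 1.** *Suppose that the matrix* (1) *has an eigenvalue with $\mu_1\ge1$. There are a real initial error $u^{(0)}$ and a constant $C>0$ such that $\|u^{(n)}\|\ge C$ for every $n$ and all positive $\omega_1,\dots,\omega_n$. In particular,*

$$\operatorname{spr}(\mathscr L_{\omega_n}\cdots\mathscr L_{\omega_1})\ge1 .$$

The initial error does not depend on the factors, so adaptive choices are covered too. We first establish some relations used throughout the paper.

Let $(f^T,g^T)$ be a left eigenvector of $B$ for an eigenvalue $\mu\ne0$. Set

$$x=f^Tu_1,\qquad r=\mu g^Tu_2-x,\qquad \varepsilon=\mu^2-1=\varepsilon_1+i\varepsilon_2,\qquad c=1-\omega .$$

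One sweep gives

$$x'=x+\omega r,\qquad r'=c^2r+\omega\varepsilon x'.\tag{4}$$

We denote the matrix of (4) by $\mathscr M_\omega(\mu)$. Its eigenvalues are the roots of (2).

Suppose that $\varepsilon_2\neq0$. Then $f$ and $g$ are left eigenvectors of the real matrices $B_1B_2$ and $B_2B_1$ for a nonreal eigenvalue. Each has independent real and imaginary parts, so every state $(x,r)\in\mathbb C^2$ comes from a real error.

Define real numbers $P,Q$ by

$$\bar x r=P+\varepsilon Q,$$

and call the state *admissible* if $P,Q\ge0$. Put $X=|x|^2$, $X'=|x'|^2$, $Y=|r|^2$ and $Z=|x'||r|$. Since $\overline{x'}r=P+\omega Y+\varepsilon Q$, we obtain

$$P'=c^2(P+\omega Y),\qquad Q'=c^2Q+\omega X',\tag{5}$$

$$X'-X=\omega(2P+2\varepsilon_1Q+\omega Y),\qquad Z\ge|\varepsilon_2|Q.\tag{6}$$

By (5), positive factors preserve admissibility. For an admissible state, the identity $\operatorname{Im}(\bar\varepsilon\bar xx')=-\varepsilon_2(X+\omega P)$ gives

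$$X'\ge(\varepsilon_2^2/|\varepsilon|^2)\,X.\tag{7}$$

For constants $\beta,\gamma\ge0$, let

$$T=\big(\sqrt{\beta P}+\sqrt{\gamma Q}\big)^2 .$$

By (5) and the Cauchy–Schwarz inequality, $\sqrt{P'Q'}\ge c^2\sqrt{PQ}+\omega|c|Z$. Hence

$$T'\ge c^2T+\omega\big(|c|\sqrt{\beta Y}+\sqrt{\gamma X'}\big)^2.\tag{8}$$

Finally, for every real $\theta<1$,

$$\theta T\le\beta P+\frac{\theta}{1-\theta}\,\gamma Q,\tag{9}$$

because the difference is $\big((1-\theta)\sqrt{\beta P}-\theta\sqrt{\gamma Q}\big)^2/(1-\theta)$.

*Proof of Theorem 1.* Start from $(x,r)=(1,0)$. If $\mu_2=0$, we take $f,g$ real. Then $\varepsilon\ge0$, and (4) preserves the inequalities $x\ge1$ and $r\ge0$.

If $\mu_2>0$, take $\beta=1$, $\gamma=\mu_2^2$ and

$$\Phi=2X+T .$$

Since $\mu_1\ge1$, we have $\varepsilon_1\ge-\mu_2^2$ and $\varepsilon_2\ge2\mu_2$. Relations (6) and (8) give

$$\frac{\Phi'-\Phi}{\omega}\ge 4P-(2-\omega)T-4\mu_2^2Q+(1+\omega^2)Y+\mu_2^2X'+2|c|\mu_2Z .$$

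By (9) with $\theta=(2-\omega)/4$, the first three terms total at least $-16\mu_2^2Q/(2+\omega)$. The last three total at least $2\mu_2Z(\sqrt{1+\omega^2}+|c|)$, and $Z\ge2\mu_2Q$. Therefore

$$\frac{\Phi'-\Phi}{\omega}\ge4\mu_2^2Q\left[\sqrt{1+\omega^2}+|1-\omega|-\frac4{2+\omega}\right].$$

The bracket is nonnegative, because

$$\sqrt{1+\omega^2}=1+\frac{\omega^2}{1+\sqrt{1+\omega^2}}\ge1+\frac{\omega^2}{2+\omega}=\frac4{2+\omega}-(1-\omega).$$

Thus $\Phi\ge2$ after every sweep. As $\Phi$ is at most a constant times $\|u\|^2$, the first assertion follows. The second follows by repeating $\omega_1,\dots,\omega_n$ periodically. ∎

## 3. Optimization for the Single-Eigenvalue Problem

### 3.1. The best constant factor

Let $0<\mu_1<1$ and $\mu_2>0$. We first put the known constant optimum [6, 8] in a convenient form. Let $w=\omega_{\rm opt}(\mu)\in\,]0,2[$ minimize the larger modulus of the roots of (2). Let $\lambda$ be the dominant root for $\omega=w$, and put

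$$R=R(\mu)=|\lambda|<1,\quad \rho=R^2,\quad e=1-w,\quad \ell=\operatorname{Re}\lambda,\quad m=1-\ell,\quad d=\ell+e .$$

Relation (2) reads $w^2\varepsilon=\lambda+e^2/\lambda-1-e^2$. Since $\varepsilon_2>0$, we have $|\lambda|>|e|$ and $\operatorname{Im}\lambda>0$, so the dominant root is simple. Differentiating (2) at $\omega=w$ gives

$$\frac1\lambda\frac{\partial\lambda}{\partial\omega}=\frac{2(\lambda-1)}{w(\lambda+e)} .$$

The real part vanishes at the optimum, which means that $\rho=e+w\ell$. Consequently

$$\rho=e+w\ell=\ell+em=d-e\ell=1-wm=e^2+wd,\qquad(\operatorname{Im}\lambda)^2=md,\tag{10}$$

$$\varepsilon_1=-\frac{m(\rho+e^3)}{\rho w^2},\qquad \varepsilon_2=\frac{m^{1/2}d^{3/2}}{\rho w}.\tag{11}$$

Write $\lambda=\exp(-2\alpha+2i\psi)$ with $\alpha>0$ and $0<\psi<\pi/2$. Then $w\mu=\lambda^{1/2}-e\lambda^{-1/2}$, and (10) gives $(R\mp e)(1\pm R)=w(R\pm\ell)$. It follows that

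$$\mu_1=\frac{\cos^3\psi}{\cosh\alpha},\qquad \mu_2=\frac{\sin^3\psi}{\sinh\alpha}.\tag{12}$$

The condition $e\ge0$, which is (3), is equivalent to $\rho\ge\ell$, and hence to $\tanh\alpha\le\tan^2\psi$.

Define

$$\mathscr E=\{\mu:\ 0<\mu_1<1,\ \ \mu_2>0,\ \ e\ge0,\ \ \ell\ge\min(e,\tfrac12)\}.$$

### 3.2. Optimality among all positive sequences

**Theorem 2.** (a) *The region $\mathscr E$ contains every $\mu$ with $0<\mu_1<1$ and $\mu_2>0$ that satisfies* (3) *and either $\mu_1\ge1/\sqrt2$ or $\mu_2\le\mu_1$.*

(b) *Suppose that the matrix* (1) *has an eigenvalue $\mu\in\mathscr E$. There are a real initial error and a constant $C>0$ such that $\|u^{(n)}\|\ge CR(\mu)^n$ for every $n$ and all positive $\omega_1,\dots,\omega_n$. In particular,*

$$\operatorname{spr}(\mathscr L_{\omega_n}\cdots\mathscr L_{\omega_1})\ge\operatorname{spr}\big(\mathscr M_{\omega_n}(\mu)\cdots\mathscr M_{\omega_1}(\mu)\big)\ge R(\mu)^n .$$

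*The last inequality is an equality when every factor is $\omega_{\rm opt}(\mu)$.*

*Proof.* (a) Suppose that $e\ge0$ and $\ell<\min(e,\frac12)$. Then

$$w^2\operatorname{Re}\mu^2=\ell(1+e^2/\rho)-2e<0,$$

so $\mu_1<\mu_2$. If $\ell>0$, then $\rho=\ell+em>\ell(2-\ell)>3\ell^2$. Whatever the sign of $\ell$, we therefore have

$$\cos2\psi=\ell/R<1/\sqrt3 .\tag{13}$$

By (12), $\mu_1<\big((1+3^{-1/2})/2\big)^{3/2}<1/\sqrt2$. This proves (a).

(b) If $e=0$, then $|\varepsilon|^2=m$ and $\varepsilon_2^2=m\rho$, and (7) gives the result. We may thus suppose that $0<e<1$ and $0<\ell<1$. Take

$$\Phi=\kappa X+T,\qquad \kappa=\ell-e,\quad \beta=\frac{2ew\ell^2}{(1+e)d},\quad \gamma=\frac{2e\rho m}{wd}.$$

We shall prove that

$$\Phi'\ge\rho\,\Phi\quad\text{for every }\omega>0\text{ and every admissible state with }\Phi\ge0.\tag{14}$$

This suffices. Indeed, the state $(1,q\varepsilon)$ is admissible and has $\Phi=\kappa+\gamma q>0$ for large $q$, and we conclude as in Theorem 1.

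Put $D=\rho-c^2$. Stages [A] and [B] treat $D\ge0$, and stage [C] treats $D<0$. The algebraic identities below all follow from (10) and (11).

**[A] Reduction to a scalar inequality when $D\ge0$.** Introduce the constants

$$j=\frac{e\ell}{d},\quad S=\rho+e^2,\quad K=S-2ej,\quad \chi=\frac{(1+e)\rho}{d}=1+\frac{e^2m}{d},\quad N=\Big(\frac{m\rho}{1+e}\Big)^{1/2}.$$

We have $4j\le d$ and $\sqrt{\beta\gamma}=2jN$. The following quantities depend on $\omega$:

$$t=\frac\omega w,\quad \tau=t-1,\quad \sigma=1-\frac1t,\quad v=m-\omega=c-\ell,$$

$$G=\frac D\omega-d=m\sigma-w\tau=\sigma v,\qquad \Delta=d-\frac{jD}\omega=\rho-jG,\qquad \varphi=\frac G\Delta .$$

Since $D/\omega<2$, the number $\theta=jD/(\omega d)$ is less than $\frac12$, and $\Delta=d(1-\theta)>0$. With this $\theta$, inequality (9) becomes

$$DT\le\omega(bP+b^*Q),\qquad b=\frac{2w\ell d}{1+e},\quad b^*=\frac{2emd(1+\varphi)}{w}.$$

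We combine this with (6) and (8), and express $P,Q$ through $\overline{x'}r=P+\omega Y+\varepsilon Q$. The result is

$$\frac{\Phi'-\rho\Phi}{\omega}\ge a_1X'+a_2Y+4jN|c|Z-\xi_1\operatorname{Re}(\overline{x'}r)-\xi_2\operatorname{Im}(\overline{x'}r),\tag{15}$$

where

$$a_1=\gamma+\frac{\kappa wm}{\omega},\quad a_2=\beta c^2+\omega(b-\kappa\rho),\quad \xi_1=b-2\kappa\rho,\quad \xi_2=\frac{b^*-b\varepsilon_1}{\varepsilon_2}.$$

The identities $w\ell d-(1+e)\kappa\rho=emS$ and $e(1+e)\rho+\ell(\rho+e^3)=dS$ give

$$\xi_1=\frac{2emS}{1+e},\qquad \xi_2=2\sqrt{\frac md}\left(\frac{dS}{1+e}+e\rho\varphi\right).$$

Thus $\xi_1^2+\xi_2^2=4N^2H^2$, where

$$H=(S^2+2eS\varphi+e^2\chi\varphi^2)^{1/2}\ge|S+e\varphi| .$$

Also $b-\kappa\rho=(b+\xi_1)/2>0$, so $a_2>0$.

Put $h=2e\rho/d$ and $k=2e\ell^2/(\rho d)$, so that $hk=4j^2$. The identities

$$\kappa w+h=K,\qquad(1+e)(b-\kappa\rho)=\rho S-2e^2\ell=\rho(K-ke^2),\qquad c^2/t-e^2=w^2\tau-\sigma$$

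give

$$a_1=\frac m\omega(K+h\tau),\qquad a_2=\frac{\rho\omega}{1+e}\big(K+k(w^2\tau-\sigma)\big).$$

Hence $a_1a_2=N^2W$, with $W=(K+h\tau)\big(K+k(w^2\tau-\sigma)\big)$. It is enough to prove

$$W\ge(H-2j|c|)^2.\tag{16}$$

Indeed, (16) implies $a_1\ge0$, and the right side of (15) is then at least $2NZ(\sqrt W+2j|c|-H)\ge0$.

We now expand both sides of (16). Since $|c|H\ge c(S+e\varphi)$ and $S-2jc=K+2jw\tau$,

$$(H-2j|c|)^2\le(K+2jw\tau)^2+2e\varphi(K+2jw\tau)+e^2\chi\varphi^2 .$$

Next, $h+kw^2-4jw=2e^3/(\rho d)$ and $e^2\tau-\ell^2\sigma=dG+\rho\sigma\tau$. Therefore

$$W-(K+2jw\tau)^2=\frac{2eK}{\rho d}(e^2\tau-\ell^2\sigma)-4j^2\sigma\tau=\frac{2eKG}\rho+\frac{2e}dF\sigma\tau,$$

where

$$F=K-2j\ell=\kappa^2+md=em(1+e)+\ell w^2.\tag{17}$$

Finally, we use $G/\rho-\varphi=-jG\varphi/\rho$, $G=\sigma v$ and $\tau=\sigma t$ to obtain

$$W-(H-2j|c|)^2\ge\frac{2e\sigma^2}{d}\left(Ft-\frac{evJ}\Delta\right),\qquad J=2\ell\omega+v\left(\frac{\ell K}\rho+\frac{(1+e)\rho}{2\Delta}\right).$$

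It remains to show that

$$evJ\le Ft\Delta.\tag{18}$$

**[B] Proof of (18).** By (10), $e\le\rho$ and $\ell\le\rho$, so $2j\le\rho$. Moreover, $K=\rho+e^2(e-\ell)/d$ and $e-\ell\le em\le\rho m$. Hence

$$K/\rho\le\chi\le1+em .$$

— **B1: $v\le0$.** Here $G=(w-\omega)(\omega-m)/\omega\le w$, so $\Delta\ge\rho(1+e)/2$. The coefficient of $v$ in $J$ is therefore at most $\ell(1+em)+1\le2\ell+m(1+e)$. Since $\omega=m+|v|$,

$$J\ge2\ell m-m(1+e)|v|\ge m(1+e)(\ell-|v|)=m(1+e)c .$$

If $c\ge0$, then $vJ\le0$ and (18) holds. If $c<0$, then $\omega>w$, so $G\le0$ and $\Delta\ge\rho$. Using (17), $\ell\le\rho$ and $c^2\le\rho$, we find

$$evJ\le em(1+e)(\ell+|c|)|c|\le F\rho(1+|c|)=F\rho\omega\le Ft\Delta .$$

— **B2: $v>0$.** Here $0<c<1$ and $\omega(1+c)=wm+D$. Since $j(1+c)\le d/2$,

$$\Delta\,\omega(1+c)\ge d(wm+D/2).$$

Bounding the last factor below by $wm$, and its square by $wm(wm+D)$, we obtain

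$$t\Delta\ge\frac{dm}{1+c},\qquad t\Delta^2\ge\frac{d^2m}{1+c}.$$

As $dm=v(v+2\ell)+D$, inequality (18) will follow from

$$ev\big[(1+c)\chi(\ell+\tfrac12)v+2\ell(wm+D)\big]\le F\big[v(v+2\ell)+D\big].$$

The coefficients of $D$ satisfy $2e\ell v\le2e\ell m\le dm\le F$. It is thus enough to prove

$$e\big[\chi(2\ell+1)v+2\ell wm\big]\le F(v+2\ell).\tag{19}$$

Since $\omega\ge wm/2$, we have $0<v\le m(1+e)/2$. Both sides of (19) are affine in $v$, so we check the two endpoints. At $v=0$, the inequality follows from $ewm\le F$.

At $v=m(1+e)/2$, divide (19) by $em(1+e)$ and use the last form of (17). It then suffices to show that

$$\chi(\ell+\tfrac12)+\frac{2\ell w}{1+e}\le\frac{m(1+e)}2+2\ell+\frac{\ell w^2}{2e}.$$

Put $s=em/d\in[0,1]$, so that $\chi=1+es$. Then

$$\frac{m(1+e)}2+2\ell-\chi(\ell+\tfrac12)=\ell\big[\tfrac12+s(\tfrac12-e)\big]\ge\ell\min(\tfrac12,w).$$

The required inequality now follows from

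$$w+\frac{w^2}{2e}=\frac{w(1+e)}{2e}\ge\frac{2w}{1+e},\qquad \frac12+\frac{w^2}{2e}\ge\frac w{\sqrt e}\ge\frac{2w}{1+e}.$$

This proves (14) when $D\ge0$.

**[C] The case $c^2>\rho$.**

— **C1: $\kappa\ge0$.** By (6), (8) and $P\ge0$,

$$\begin{aligned}\Phi'-\rho\Phi&\ge\kappa(wmX'+\rho\omega^2Y)+\omega\big(|c|\sqrt{\beta Y}+\sqrt{\gamma X'}\big)^2-2\kappa\rho\omega|\varepsilon_1|Q\\ &\ge2\omega Z\big[\kappa\sqrt{wm\rho}+2\sqrt{\rho\beta\gamma}-\kappa\rho|\varepsilon_1|/\varepsilon_2\big].\end{aligned}$$

Since $\ell\ge e$, we have $\rho+e^3\le d$. By (11), $|\varepsilon_1|/\varepsilon_2\le w^{-1}\sqrt{m/d}$. The bracket, divided by $\rho\sqrt{m/d}$, is therefore at least

$$\kappa\sqrt w+\frac{4e\ell}{\sqrt{d(1+e)}}-\frac\kappa w\ \ge\ 2e\ell-\frac\kappa w(1-w^{3/2}).$$

This is nonnegative, because $\kappa\le w\ell$ and $1-w^{3/2}\le3e/2$.

— **C2: $\kappa<0$.** The definition of $\mathscr E$ gives $\ell\ge\frac12$. We prove $\Phi'\ge c^2\Phi$, which implies (14) since $\Phi\ge0$. By (8), it is enough to show that

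$$|\kappa|(X'-c^2X)\le\omega\big(|c|\sqrt{\beta Y}+\sqrt{\gamma X'}\big)^2.\tag{20}$$

From $|\kappa|\le em$ and $\gamma(1-e^2/\rho)=2em$ we get $\gamma-2|\kappa|\ge\gamma e^2/\rho$. In particular, (20) holds for $\omega\ge1$.

For $\omega<1$, the inequality $X\ge X'-2\omega Z$ gives $X'-c^2X\le2\omega(X'+cZ)$. On the other hand,

$$\big(c\sqrt{\beta Y}+\sqrt{\gamma X'}\big)^2-2|\kappa|X'\ge2cZ\sqrt{\beta\gamma}\,(1+e/R).$$

Since $R\ge\ell\ge\frac12$ and $m(1+e)\le1$,

$$\sqrt{\beta\gamma}\,(1+e/R)=2e\ell\,\frac{R+e}{d}\sqrt{\frac m{1+e}}\ge em\ge|\kappa| .$$

This proves (20) and completes the proof. ∎

## 4. Optimization for the Multiple-Eigenvalue Problem

Rigal's algorithm ends either at the optimum of one eigenvalue or at a crossing of the curves belonging to two eigenvalues. In the first case, Theorem 2 has the following immediate consequence.

**Corollary.** *Let $B$ have the form* (1), *with an eigenvalue $\mu\in\mathscr E$ such that $\operatorname{spr}(\mathscr L_w)=R(\mu)$ for $w=\omega_{\rm opt}(\mu)$. Then, for every $n$,*

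$$\min_{\omega_1,\dots,\omega_n>0}\operatorname{spr}(\mathscr L_{\omega_n}\cdots\mathscr L_{\omega_1})=\operatorname{spr}(\mathscr L_w)^n .$$

The constant-coefficient flow problem of [6, Section 5.3] leads to spectra in a rectangle

$$\Sigma=[-\mu_1,\mu_1]\times[-\mu_2,\mu_2].$$

For a constant factor, the sublevel sets of the dominant modulus in (2) are filled ellipses symmetric about both axes. The best constant factor for $\Sigma$ is therefore that of the corner $\mu$, and its convergence factor is $R(\mu)$. We now bound the possible gain wherever the corner lies.

**Theorem 3.** *Let $0<\mu_1<1$ and $\mu_2>0$. For all positive $\omega_1,\dots,\omega_p$,*

$$\max_{\nu\in\Sigma}\operatorname{spr}\big(\mathscr M_{\omega_p}(\nu)\cdots\mathscr M_{\omega_1}(\nu)\big)\ge R(\mu)^{11p}.$$

*If $\mu\in\mathscr E$, the exponent $11p$ can be replaced by $p$.*

*Proof.* The last assertion follows from Theorem 2. The maximum is positive by (7); write it as $\exp(-2p\alpha^*)$. We must show that $\alpha^*\le11\alpha$, and we may suppose that $\alpha^*>0$.

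Repeat the factors periodically, starting from $(x,r)=(1,0)$. After $n$ sweeps, $x=x_n(\nu^2-1)$, where $x_n$ is a polynomial of degree at most $n$ with $x_n(0)=1$. By (7) it has no nonreal zero, and by (4) it has no nonnegative zero. Hence

$$x_n(z)=\prod_i(1+t_iz),\qquad t_i>0.\tag{21}$$

For every $\alpha'<\alpha^*$, compactness gives a constant $C$ such that $|x_n(\nu^2-1)|\le C\exp(-2n\alpha')$ on $\Sigma$.

We use Bernstein's inequality [1, Chapter 4]. If a polynomial of degree at most $2n$ has modulus at most 1 on $[-1,1]$, its modulus at $\zeta$ is at most $|\zeta+\sqrt{\zeta^2-1}|^{2n}$, with the branch of larger modulus. Applying this on the two axes of $\Sigma$, and evaluating at $\nu=1$, gives

$$\cosh\alpha^*\le1/\mu_1,\qquad \sinh\alpha^*\le1/\mu_2.\tag{22}$$

Let $\varepsilon=\mu^2-1$ and $\delta=-\varepsilon_1=1-\mu_1^2+\mu_2^2$. We claim also that

$$\alpha^*\le\frac{\delta^{3/2}}{\mu_1\varepsilon_2}.\tag{23}$$

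If $\varepsilon_2\le\delta$, this follows from (22), which gives $\alpha^*\le\sqrt\delta/\mu_1$. Otherwise put $s=(\varepsilon_2^2-\delta^2)/\delta>0$. For $t\ge0$, Taylor's formula gives

$$(1+st)^{-2\delta/s}\le1-2\delta t+\delta(2\delta+s)t^2=|1+t\varepsilon|^2 .$$

By (21), $|x_n(\varepsilon)|\ge x_n(s)^{-\delta/s}$. Bernstein's inequality on the real axis of $\Sigma$ gives $x_n(s)\le C\exp(2n(\eta-\alpha'))$, where $\cosh\eta=\sqrt{1+s}/\mu_1$. In particular, $\eta\le\sqrt{s+\delta}/\mu_1$. Letting $n\to\infty$, we find

$$\alpha'\le\frac{\delta\eta}{s+\delta}\le\frac{\delta}{\mu_1\sqrt{s+\delta}}=\frac{\delta^{3/2}}{\mu_1\varepsilon_2},$$

which proves (23).

Three cases remain when $\mu\notin\mathscr E$.

— **Case 1: $e\ge0$.** By (13), $\sin^3\psi>1/11$. Then (12) and (22) give $\sinh\alpha^*\le11\sinh\alpha\le\sinh11\alpha$.

— **Case 2: $e<0$ and $\tan\psi\le3\alpha$.** By (12) and (22),

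$$\cosh\alpha^*\le(1+9\alpha^2)^{3/2}\cosh\alpha\le\cosh^3(3\alpha)\cosh\alpha\le\cosh10\alpha .$$

— **Case 3: $e<0$ and $\tan\psi>3\alpha$.** Now $9\alpha^2<\tan^2\psi<\tanh\alpha<\alpha$. Hence $\alpha<1/9$ and $\cos^2\psi>9/10$. From (12),

$$\mu_1^2>0.7,\qquad \mu_2\le\sin\psi,\qquad 1-\mu_1^2=1-\cos^6\psi+\cos^6\psi\tanh^2\alpha\le(3+\tfrac19)\sin^2\psi .$$

Thus $\delta\le\frac{37}9\sin^2\psi$. Since $\varepsilon_2=2\mu_1\mu_2$, inequality (23) gives

$$\alpha^*\le\frac{(37/9)^{3/2}}{1.4}\sinh\alpha<7\alpha .\qquad∎$$

## 5. Examples

### 5.1. A model spectrum

For the fifty-eigenvalue spectrum of [9], Rigal [6, Section 5.2] finds $\omega_{\rm opt}=0.3574$, determined by the eigenvalue $0.78654+1.75432i$. This eigenvalue belongs to $\mathscr E$ by Theorem 2(a). For any matrix (1) with this spectrum, his factor is therefore asymptotically optimal among all positive sequences.

### 5.2. Comparison with extrapolation

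Fix $\mu_2>0$ and let $\mu_1\to1$. The corner of $\Sigma$ eventually lies in $\mathscr E$, and (12) gives $\sin^2\psi\le1-\mu_1$. The best rate attainable with positive factors is then

$$-\log R=2\alpha\le2(1-\mu_1)^{3/2}/\mu_2 .$$

Compare this with the extrapolated Gauss–Seidel matrix $(1-t)I+t\mathscr L_1$, where $t=1/(5+\mu_2^2)$. Its eigenvalues have the form $1+t\varepsilon$, with $\varepsilon=\nu^2-1$ and $\nu\in\Sigma$. On $\Sigma$ we have $1-\mu_1^2\le-\varepsilon_1\le1+\mu_2^2$ and $\varepsilon_2^2\le4|\varepsilon_1|$. Hence $|1+t\varepsilon|^2\le1-t|\varepsilon_1|$, and the rate is at least

$$\frac{1-\mu_1^2}{2(5+\mu_2^2)} .$$

The ratio of this rate to the preceding one tends to infinity. No lower bound valid for all semi-iterative methods can therefore yield Theorem 2 or 3.

### 5.3. Role of the hypotheses

*The region.* Theorem 2(b) does not extend to the whole strip. By (4), the eigenvalues of $\mathscr M_1\mathscr M_\omega$ are $0$ and $\mu^2(1+\omega^2\varepsilon)$. The choice $\omega^2=-\varepsilon_1/|\varepsilon|^2$ gives the spectral radius $|\mu|^2\varepsilon_2/|\varepsilon|$. This tends to zero as $\mu$ approaches a nonzero point of either axis in $\mathscr D$, whereas $R(\mu)$ stays away from zero by (12).

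*The sign of the factors.* Negative steps are known to produce convergence in other iterations [7], and they must be excluded from Theorem 1. The eigenvalues of $\mathscr M_1\mathscr M_{-1/3}\mathscr M_{1/3}$ are $0$ and $\mu^2(\varepsilon^2+10\varepsilon+81)/81$. Both vanish at $\mu^2=-4+2i\sqrt{14}$, where $\mu_1>1.49$.

*The ordering.* The constant-factor theory holds for every consistent ordering, but Theorem 1 does not. Take

$$B=\begin{pmatrix}0&a&0\\1&0&1\\0&b&0\end{pmatrix},\qquad a+b=1+i,\quad ab=-4+\tfrac43i,$$

in its natural ordering. Its eigenvalue $\sqrt{1+i}$ has real part greater than $1.09$, so no constant real factor converges.

After a Gauss–Seidel sweep, the error has the form $(ay,z,bz)$. A sweep with $\omega=\frac12$ followed by another Gauss–Seidel sweep gives

$$y'=\tfrac14ay+\tfrac14(2+a+2b)z,\qquad z'=(a+\tfrac12b)y'+\tfrac12bz .$$

This map has determinant $ab/8$ and trace $\frac34(a+b)+\frac14(a+b)^2+ab/8$. Its eigenvalues are $(1+3i)/4$ and $2i/3$, so alternating the factors $1$ and $\frac12$ converges. Replacing each complex entry by its real $2\times2$ representation gives a real, consistently ordered example of order six.

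## 6. Conclusion

For red–black systems, the convergence strip of constant-factor SOR cannot be enlarged by any sequence of positive factors. When the constant optimum is determined by one eigenvalue in $\mathscr E$, its asymptotic rate cannot be improved either. On rectangles, the worst-case gain is bounded by an absolute constant, although extrapolation can gain an unbounded factor.

We do not claim that $\mathscr E$ is the largest region of exact optimality, or that the constant 11 is sharp. The best positive sequence for an arbitrary complex spectrum remains to be determined.
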